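# Estimating the fidelity of almost all quantum states takes $2^{\Theta(\sqrt n)}$ single-qubit measurements and amplitude queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shadow overlap of Huang, Preskill, and Soleimanifar certifies almost every $n$-qubit state with single-qubit measurements, looking up two amplitudes of the target per copy. It is guaranteed to accept only lab states of polynomially small infidelity. Later protocols that remove this restriction need amplitudes in more than one basis. We ask what tolerance costs when amplitudes are available in one basis only, counting each copy and each amplitude as one unit. For almost all targets, and up to polynomial factors, telling infidelity $\epsilon/r$ from infidelity $\epsilon$ costs $2^{\Theta(\sqrt{n/r})}$, and estimating the fidelity to error $\epsilon$ costs $2^{\Theta(\sqrt{n\log(1/\epsilon)})}$. The best ratio at polynomial cost is therefore $r=\Theta(n/\log^2 n)$. The upper bounds use non-adaptive Pauli measurements. The lower bounds allow adaptive measurements, queries in superposition, and quantum advice about the target. With $k$-qubit measurements, both laws hold with $n/k$ in place of $n$. We also estimate the fidelity with every anticoncentrated state at cost $2^{O(\sqrt n)}$, and with every state of relaxation time $\tau$ at cost $2^{O(\sqrt\tau)}$.

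## 1 Introduction

Comparing a lab state $\rho$ with a target state $|\psi\rangle$ uses two resources. One must measure copies of $\rho$, and one must compute what $|\psi\rangle$ predicts about the outcomes. For a large system the second can be the more expensive, since each amplitude may require evaluating a neural network or contracting a tensor network.

Huang, Preskill, and Soleimanifar [HPS24] work in a model that makes both resources explicit. The target is given by a query model $\Psi$, which maps $x\in\{0,1\}^n$ to $\langle x|\psi\rangle$ times an unknown constant. Their *shadow overlap* uses single-qubit measurements and two queries per copy. It determines the infidelity $1-F$, where $F=\langle\psi|\rho|\psi\rangle$, up to a factor $\tau$, the relaxation time of a random walk on the hypercube. They prove that $\tau=O(n^2)$ for almost all states. For this particular test, a loss of order at least $n$ is typical [CLSW26].

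Recent protocols reduce the loss to a constant for almost all states [CLS26, DLH+25, CB26]. They also change the access model: they need amplitudes in the Hadamard basis, or in many product bases. One Hadamard-basis amplitude is a sum of $2^n$ values of $\Psi$. In the original model, then, there is a cheap test that loses a factor of at least $n$, and there are sharp tests that read the whole wavefunction. Our question is: *how much of the target has to be read to certify it with a given tolerance, or to estimate the fidelity outright?*

We determine the tradeoff up to constants in the exponent. For fidelity estimation the answer is neither polynomial nor exponential in $n$.

## 2 Main results

A *$k$-qubit protocol* receives $T$ copies of $\rho$ and makes $q$ queries to $\Psi$. Each of its measurements is a POVM on at most $k$ qubits of one copy, and consumes those qubits. All choices may be adaptive. Its *cost* is $T+q$. The protocol is fixed before the target is chosen.

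The protocol *$(\epsilon,r)$-certifies* $|\psi\rangle$ if, for every $\rho$ and with probability at least $2/3$, it outputs CERTIFIED when $F\ge 1-\epsilon/r$ and FAILED when $F<1-\epsilon$. We call $r$ the *tolerance ratio*. It *$\epsilon$-estimates* the fidelity with $|\psi\rangle$ if, for every $\rho$, its output is within $\epsilon$ of $F$ with probability at least $2/3$.

"Almost all" means all but a $2^{-\Omega(n)}$ fraction under the Haar measure. Throughout, $n$ is sufficiently large, $1\le k\le n$, $N=2^n$, and $\log$ has base two. The constants $c,C>0$ are universal.

**Theorem 1 (Cost of tolerant certification).** *Let $r\ge2$ and $0<\epsilon\le1/2$.*

*(a) A non-adaptive $k$-qubit protocol of cost $(n/\epsilon)^C\,2^{C\sqrt{n/(kr)}}$ $(\epsilon,r)$-certifies almost all states.*

*(b) If $n\le Q\le 2^{c\sqrt{n/(kr)}}$, every $k$-qubit protocol of cost at most $Q$ fails to $(\epsilon,r)$-certify $|\psi\rangle$ for almost all $|\psi\rangle$.*

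So for any budget $Q\ge(n/\epsilon)^{2C}$, the optimal tolerance ratio is
$$\Theta\Big(1+\frac{n}{k\log^2Q}\Big).$$

**Theorem 2 (Cost of fidelity estimation).** *Let $2^{-cn/k}\le\epsilon\le1/20$.*

*(a) A non-adaptive $k$-qubit protocol of cost $2^{C\sqrt{(n/k)\log(1/\epsilon)}}$ $\epsilon$-estimates the fidelity with almost all states.*

*(b) If $n\le Q\le2^{c\sqrt{(n/k)\log(1/\epsilon)}}$, every $k$-qubit protocol of cost at most $Q$ fails to $\epsilon$-estimate the fidelity with $|\psi\rangle$ for almost all $|\psi\rangle$.*

Here "non-adaptive" means that all measurements are chosen in advance and independently of the target. For $k=1$ they are Pauli measurements.

Both lower bounds hold for a stronger verifier. It may run a quantum computer and query $\Psi$ in superposition. It may also start with $S$ qubits of advice that depend arbitrarily on $|\psi\rangle$, in which case the cost is $T+q+S$. From the lab it still receives only classical outcomes. The lower bounds are proved in Appendix D. They are asymptotic, and we have not optimized $c$.

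The upper bounds extend beyond random states in two directions, both proved in Appendix C. The first is a quadratic acceleration of the shadow overlap.

**Theorem 3 (Accelerated shadow overlap).** *Let $|\psi\rangle$ have relaxation time at most $\tau$, and let $m\ge1$. Protocol 1 below uses single-qubit Pauli measurements on one copy and at most $2^m$ queries. Its output $\omega$ satisfies $|\omega|\le3\cdot18^m$ and*
$$\tanh^2\!\big(m/\sqrt\tau\big)\,(1-F)\ \le\ 1-\mathbb E[\omega]\ \le\ 1-F. \tag{1}$$
*Hence, for $r\ge2$ and $\epsilon\le1/2$, one can $(\epsilon,r)$-certify $|\psi\rangle$ at cost $O(r^2/\epsilon^2)\,2^{O(\sqrt{\tau/r})}$ and $\epsilon$-estimate the fidelity at cost $2^{O(\sqrt\tau\log(1/\epsilon))}$.*

The second needs no mixing assumption.

**Theorem 4 (Anticoncentrated states).** *Suppose that $N\sum_x|\langle x|\psi\rangle|^4\le\mathcal Z$ for a known $\mathcal Z$, and let $\epsilon\le1/2$. A non-adaptive $k$-qubit protocol $\epsilon$-estimates the fidelity with $|\psi\rangle$ at cost $(\mathcal Z/\epsilon)^{O(1)}\,2^{O(\sqrt{(n/k)\log(\mathcal Z/\epsilon)})}$.*

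## 3 Estimation procedure

We first recall the objects of [HPS24]. For a qubit $i$ and a string $z$ on the other qubits, let $|\Psi_{i,z}\rangle$ be the normalized state of qubit $i$ in the target, conditioned on $z$. Two queries determine it. Put
$$\Pi_i=\sum_z|z\rangle\langle z|\otimes|\Psi_{i,z}\rangle\langle\Psi_{i,z}|,\qquad L=\frac1n\sum_{i=1}^n\Pi_i,$$
omitting any $z$ for which both amplitudes vanish. The shadow overlap is $\operatorname{Tr}(L\rho)$. As shown in [HPS24, Appendix C], $L|\psi\rangle=|\psi\rangle$, and the spectrum of $L$ on the orthogonal complement of $|\psi\rangle$ lies in $[0,1-1/\tau]$. This is all we use about $\tau$.

Let $f$ be the degree-$m$ polynomial of Lemma 6 below, with $\gamma=1/\tau$. Write $1-f(1-y)=\sum_{j=0}^mc_jy^j$ and $w=\sum_j|c_j|$.

> **Protocol 1: One shot of the accelerated shadow overlap**
>
> **Input:** one copy of $\rho$, the model $\Psi$, a level $m$, and $\tau$.
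>
> **Goal:** an unbiased estimate of $1-\operatorname{Tr}[f(I-L)\rho]$.
>
> **Procedure:**
> 1. Draw $j$ with probability $|c_j|/w$. Draw qubits $i_1,\dots,i_j$ independently and uniformly, and let $K$ be the set of qubits drawn.
> 2. Measure the qubits outside $K$ in the $Z$ basis, with outcome $z$.
> 3. Measure each $i\in K$ in a random Pauli basis, with resulting state $|s_i\rangle$. Set $\hat\rho=\bigotimes_{i\in K}(3|s_i\rangle\langle s_i|-I)$.
> 4. Query the $2^{|K|}$ strings that equal $z$ outside $K$. Compute the operator $O_z=\langle z|\Pi_{i_1}\cdots\Pi_{i_j}|z\rangle$ on $K$.
> 5. Output $\omega=w\operatorname{sgn}(c_j)\operatorname{Re}\operatorname{Tr}(O_z\hat\rho)$.

For $m=1$ we have $f(t)=t$, and $\mathbb E[\omega]$ is the original shadow overlap. For larger $m$, the measurements are of the same kind as in the level-$m$ protocol of [HPS24]. The gain comes from combining levels with signs.

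### 3.1 Overview of the analysis

**Upper bounds.** A product of $m$ projectors $\Pi_i$ is diagonal on all but $m$ qubits. A bounded polynomial of degree $m$ in $L$ can therefore be measured at cost $2^{O(m)}$, and a Chebyshev polynomial turns a gap $1/\tau$ into a gap of order $m^2/\tau$.

Inserting $\tau=O(n^2)$ would give nothing below $2^{O(n)}$. For Theorems 1(a) and 4 we instead apply the polynomial to the unweighted walk on the hypercube, and then conjugate by the amplitudes of the target.

**Lower bounds.** The hard lab states are copies of the target under independent dephasing, at a rate that fluctuates from shot to shot. Dephasing at rate $p$ multiplies the entry $\rho_{xy}$ by $(1-2p)^{|x\oplus y|}$. Take $k=1$. Two distributions of $p$ with $m$ matching moments give nearly the same entries up to Hamming distance $O(m)$. Their infidelities can still differ by a factor of order $n/m^2$.

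The main step is to show that a verifier of cost $Q$ cannot detect coherence between strings at distance much more than $\log Q$. The outcome of measuring one copy is a product vector. Its large entries lie close together in Hamming distance. Its small entries are spread so thinly that a query, even in superposition, barely interacts with them. The difficulty is that the product vector is itself chosen adaptively, with the help of earlier queries. We handle this with a potential function that measurements conserve exactly. A high-moment bound then removes the advice and shows failure on almost every target.

## 4 Applications

**A second basis is necessary.** With amplitudes in both the computational and Hadamard bases, single-qubit measurements achieve a constant tolerance ratio at constant cost [CLS26]. By Theorem 1, the same task costs $2^{\Theta(\sqrt n)}$ without the Hadamard oracle. Small entangling measurements are no substitute. A constant ratio at polynomial cost is possible exactly when $k=\Omega(n/\log^2n)$.

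**Benchmarking.** Cross-entropy benchmarking and the normalized shadow overlap use a few amplitudes per shot, and track the fidelity under white noise. Theorem 2(b) shows that for generic targets, no score of this kind can track it under all noise. Any method with single-qubit readout and cost $2^{o(\sqrt n)}$ already errs by a constant under dephasing with a fluctuating rate.

**Structured targets.** Every phase state, and so every hypergraph state, has $\mathcal Z=1$. A state drawn from a 2-design satisfies the hypothesis of Theorem 4 with $\mathcal Z=2/\delta$, except with probability $\delta$, by Markov's inequality. For these targets, $2^{O(\sqrt n)}$ non-adaptive Pauli measurements estimate the fidelity to constant error, with no assumption on the noise.

## 5 Outlook

**Copies versus queries:** Our lower bounds concern the sum of the two. Are $2^{\Omega(\sqrt n)}$ queries still needed when $2^{o(n)}$ copies are free?

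**Stronger measurements:** Our model excludes joint measurements on two copies and repeated weak measurements of one qubit. Does either reduce the cost?

**Slower walks:** The exponent $\sqrt{\tau/r}$ in Theorem 3 is optimal at $\tau=n$, as noted at the end of Appendix D. Is it optimal for some family of states with $n\ll\tau\le n^2$?

# Appendices

## A Related work

Gupta, He, and O'Donnell [GHO25] certify every pure state with tolerance ratio $O(n)$. They use adaptive measurements and an oracle for the probabilities of arbitrary product projectors. For almost all states, Coladangelo, Li, Slote, and Wu [CLSW26] obtain ratio $O(\log n)$ with single-qubit measurements and amplitudes in two bases. Coladangelo, Li, and Slote [CLS26] improve this to a constant, as do Du et al. [DLH+25] with random Pauli bases. Both [CLSW26] and [CLS26] note that the stronger oracle is a drawback. The impossibility results in [CLSW26] concern specific classes of tests. Cao and Bai [CB26] find the optimal number of copies under product measurements for any fixed pair of thresholds, which is polynomial in $n$. Their target is fully known and classical computation is free.

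Direct fidelity estimation [FL11] uses a number of copies linear in $2^n$ in the worst case. Acharya et al. [ADLY26] make this sublinear in $2^n$ for every target. Sun et al. [SWBF25] extend the shadow overlap analysis to more families of states and apply it to fidelity estimation. Theorem 2(b) shows that a polynomial-cost estimate in the amplitude model cannot be additively accurate for all lab states.

The work closest to our upper bounds is by Li, Gühne, and He [LGH26]. For hypergraph states they estimate $m$ stabilizer moments from $2^{O(m)}$ copies, and bound the fidelity by a linear program. The width of their interval depends on the data. For the same states, Theorem 4 gives a worst-case guarantee at $m=O(\sqrt n)$.

Several of our tools are borrowed:

- The ratio $n/m^2$ and the degree $\sqrt{n\log(1/\epsilon)}$ come from approximate inclusion–exclusion and the approximate degree of AND [LN90, KLS96, BCWZ99].
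- Chebyshev polynomials of a Hamiltonian are standard approximate ground-state projectors [AKLV13].
- Setting aside $O(\log n)$ qubits of a random state is an idea from [CLSW26].
- Obtaining moment-matched hard instances by duality is standard [WY16], and is used for certification in [CB26].
- Appendix D draws on the hybrid argument [BBBV97], the polynomial method [BBC+01], and the Fourier view of a random oracle [Zha19].
- The removal of advice by high moments is in the spirit of [Aar05, Liu23].

To our knowledge, the tradeoffs in Theorems 1 and 2 are new, as is Lemma 10, on which the lower bounds rest.

## B Preliminaries

### B.1 Polynomials

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. We use three known facts. The first two are in [Riv90] and the third is from [BCWZ99].

- **(P1)** On an interval of length $l$, a real polynomial $f$ of degree at most $m$ satisfies $\max|f'|\le(2m^2/l)\max|f|$.
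- **(P2)** If such an $f$ satisfies $|f|\le1$ on $[-1,1]$, then $|f(y)|\le\mathsf T_m(y)$ for $y\ge1$.
- **(P3)** For $0<\delta\le1/3$, some real polynomial of degree $O(\sqrt{n_0\log(1/\delta)})$ is within $\delta$ of AND on $\{0,1\}^{n_0}$. It can be taken symmetric and multilinear.

**Lemma 5.** *If $f(y)=\sum_{j\le m}c_jy^j$ satisfies $|f|\le1$ on $[0,1]$, then $\sum_j|c_j|\le3\cdot6^m$.*

*Proof.* Write $f(y)=\sum_{j\le m}a_j\mathsf T_j(2y-1)$, where $|a_j|\le2$ by orthogonality. The roots of $\mathsf T_j(2y-1)$ are positive, so its coefficients alternate in sign. Their moduli therefore sum to $|\mathsf T_j(-3)|\le6^j$. ∎

**Lemma 6.** *For $0<\gamma\le1$ and $m\ge1$, there is a polynomial $f$ of degree at most $m$ with $f(0)=0$, with $0\le f\le1$ on $[0,1]$, and with*
$$f(t)\ \ge\ \tanh^2(m\sqrt\gamma)\ \ge\ \frac1{1+1/(m^2\gamma)}\qquad\text{for }t\in[\gamma,1].$$

*Proof.* For $\gamma=1$ take $f(t)=t$. Otherwise let $y(t)=(1+\gamma-2t)/(1-\gamma)$ and
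$$f(t)=\frac{\mathsf T_m(y(0))-\mathsf T_m(y(t))}{\mathsf T_m(y(0))+1}.$$
Here $y(0)=\cosh\alpha$ with $\alpha=2\operatorname{artanh}\sqrt\gamma\ge2\sqrt\gamma$. On $[0,\gamma]$ we have $1\le\mathsf T_m(y(t))\le\cosh m\alpha$, so $0\le f\le1$. On $[\gamma,1]$ we have $|\mathsf T_m(y(t))|\le1$, so $\tanh^2(m\alpha/2)\le f\le1$. Finally, $\coth^2x\le1+1/x^2$. ∎

### B.2 Randomized Pauli measurements

Say that an operator $O$ with $\|O\|\le1$ has *level $\ell$* if there is a set $K$ of at most $\ell$ qubits such that $O=\sum_z|z\rangle\langle z|\otimes O_z$. Here $O_z$ acts on $K$, and must be computable from the amplitudes of the strings that equal $z$ outside $K$, together with constants obtained beforehand.

For a $k$-qubit protocol we fix disjoint blocks of at most $k$ qubits. We then allow $O$ to take this form after conjugation by CNOT gates within blocks. These gates only relabel the computational basis, and they can be absorbed into the block measurements.

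**Lemma 7.** *Let $G=\sum_ia_iO_i$ be Hermitian, where each $O_i$ has level $\ell$, the $a_i$ are real, and $\sum_i|a_i|\le w$ for some $w\ge1$. For $\delta\le1$, a non-adaptive protocol of cost $O(w^218^\ell/\delta^2)$ estimates $\operatorname{Tr}(G\rho)$ within $\delta$ with probability at least $0.9$.*

*Proof.* Draw $i$ with probability proportional to $|a_i|$, and measure as in steps 2 and 3 of Protocol 1. Given $z$, the shadow $\hat\rho$ is an unbiased estimate of the conditional state on $K$ [HKP20]. Also $\|\hat\rho\|_1\le3^\ell$. So $(\sum_j|a_j|)\operatorname{sgn}(a_i)\operatorname{Re}\operatorname{Tr}((O_i)_z\hat\rho)$ has mean $\operatorname{Tr}(G\rho)$ and modulus at most $w3^\ell$. Average $O(w^29^\ell/\delta^2)$ shots, each using at most $2^\ell$ queries. ∎

**Lemma 8.** *Given $n_0$ blocks, let $P_i$ project block $i$ onto $|+\cdots+\rangle$. Let $R$ be a real symmetric multilinear polynomial of degree at most $m$, with $|R|\le1$ on $\{0,1\}^{n_0}$. Then*
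$$R(P_1,\dots,P_{n_0})=\sum_ua_uX^u,\qquad a_u\in\mathbb R,\qquad\sum_u|a_u|\le3\cdot6^m.$$
*Each $X^u$ that occurs is conjugate, by CNOT gates within blocks, to a product of at most $m$ single-qubit $X$ operators.*

*Proof.* Write $R(y)=\sum_{j\le m}c_j\,\mathbb E_{|K|=j}\prod_{i\in K}y_i$. Its mean over independent Bernoulli$(t)$ inputs is $\sum_jc_jt^j$, so Lemma 5 bounds $\sum_j|c_j|$. The operator $\prod_{i\in K}P_i$ is the average of $X^u$ over the strings $u$ supported on the blocks in $K$. Within one block, CNOT gates conjugate any nonempty product of $X$ operators to a single $X$. ∎

### B.3 Haar random states

**Lemma 9.** *Let $\ell_0=\lceil2\log n\rceil$, and write $|\psi\rangle=\sum_z|z\rangle|\psi_z\rangle$ with $z\in\{0,1\}^{n-\ell_0}$. Almost all states satisfy the following.*

1. *$|\langle x|\psi\rangle|^2\le2n/N$ for every $x$.*
2. *$N\sum_x|\langle x|\psi\rangle|^4\le3$.*
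3. *$\|\psi_z\|^2\le1.1\,\|\psi_{z'}\|^2$ for all $z,z'$.*
4. *$\langle\psi|Z^s|\psi\rangle^2\le2^{-n/2}$ for every $s\ne0$.*

*Proof.* We may write $|\langle x|\psi\rangle|^2=\xi_x/\sum_y\xi_y$ for independent standard exponential variables $\xi_x$. By Chebyshev's inequality, $\sum_x\xi_x\ge0.9N$ and $\sum_x\xi_x^2\le2.4N$, except with probability $O(1/N)$. This gives item 2. Item 1 follows because $\Pr[\max_x\xi_x>1.8n]\le2^ne^{-1.8n}$.

By Bernstein's inequality, a sum of $2^{\ell_0}\ge n^2$ of the $\xi_x$ is within $4\%$ of its mean, except with probability $e^{-\Omega(n^2)}$. Likewise, for $s\ne0$ we have $|\sum_x(-1)^{s\cdot x}\xi_x|\le0.9N^{3/4}$, except with probability $e^{-\Omega(\sqrt N)}$. Union bounds give items 3 and 4. ∎

## C Performance guarantees

### C.1 Rapidly mixing states

*Proof of Theorem 3.* We have $L^j=\mathbb E[\Pi_{i_1}\cdots\Pi_{i_j}]$, and each product has level $m$. The proof of Lemma 7 gives $\mathbb E[\omega]=1-\operatorname{Tr}[f(I-L)\rho]$ and $|\omega|\le w3^m$. Lemma 5 gives $w\le3\cdot6^m$.

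The operator $I-L$ annihilates $|\psi\rangle$ and has spectrum in $[1/\tau,1]$ on its complement. So Lemma 6 gives (1).

For certification, take $m=\lceil\sqrt{8\tau/r}\rceil$. Then $\tanh^2(m/\sqrt\tau)\ge1/(1+r/8)\ge8/(5r)$. Thus $1-\mathbb E[\omega]$ is at most $\epsilon/r$ in one case and exceeds $1.6\epsilon/r$ in the other. For estimation, (1) gives $0\le\mathbb E[\omega]-F\le4e^{-2m/\sqrt\tau}$, which is at most $\epsilon/2$ for some $m=O(\sqrt\tau\log(1/\epsilon))$. Lemma 7 gives both costs. ∎

### C.2 Anticoncentrated states

*Proof of Theorem 4.* Regard $\Psi$ as a vector proportional to $|\psi\rangle$. For uniform $x$, the variable $N|\Psi(x)|^2/\|\Psi\|^2$ has mean $1$ and variance at most $\mathcal Z$. So after $O(\mathcal Z/\epsilon^2)$ queries we can rescale $\Psi$ such that $|\|\Psi\|^2-1|\le\epsilon/4$ with probability at least $0.9$. Assume this holds.

Let $M=576\mathcal Z/\epsilon^2$. Obtain $\Psi'$ from $\Psi$ by zeroing the entries with $N|\Psi(x)|^2>M$. Then
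$$\|\Psi-\Psi'\|^2\le\frac NM\sum_x|\Psi(x)|^4\le\frac{4\mathcal Z}M,\qquad\|\Psi\Psi^\dagger-\Psi'\Psi'^\dagger\|\le2\|\Psi\|\,\|\Psi-\Psi'\|\le\frac\epsilon4.$$
The diagonal matrix $D=\sqrt N\operatorname{diag}(\Psi')$ satisfies $\|D\|^2\le M$ and $D|+\rangle^{\otimes n}=\Psi'$.

Split the qubits into $n_0=\lceil n/k\rceil$ blocks. Take the polynomial $R$ from (P3) with $\delta=\epsilon/(4M)$. Its degree is $m=O(\sqrt{n_0\log(\mathcal Z/\epsilon)})$. The $P_i$ commute, so $R(P_1,\dots,P_{n_0})$ is within $\delta$ of $(|+\rangle\langle+|)^{\otimes n}$ in operator norm. Hence
$$G=D\,R(P_1,\dots,P_{n_0})\,D^\dagger\quad\text{satisfies}\quad\big\|G-|\psi\rangle\langle\psi|\big\|\le3\epsilon/4.$$
Apply Lemma 8 to $R/2$. Each $DX^uD^\dagger/M$ has level $m$, so Lemma 7 applies with $w=6M\cdot6^m$ and error $\epsilon/4$. ∎

*Proof of Theorem 2(a).* By Lemma 9, we may take $\mathcal Z=3$ in Theorem 4. Since $\log(1/\epsilon)\le n/k$, the polynomial factor is absorbed into the exponent. ∎

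### C.3 Tolerant certification of almost all states

*Proof of Theorem 1(a).* We may assume $r\le n$. Write $\Psi=\sum_z|z\rangle|\Psi_z\rangle$ as in Lemma 9, and assume item 3 of that lemma. Compute $\|\Psi_0\|$ with $2^{\ell_0}$ queries. Define
$$\Pi=\sum_z|z\rangle\langle z|\otimes\frac{|\Psi_z\rangle\langle\Psi_z|}{\|\Psi_z\|^2},\qquad W=\sum_z\frac{\|\Psi_0\|}{\|\Psi_z\|^2}\,|z\rangle\langle z|\otimes\langle\Psi_z|.$$
Then $W=W\Pi$ and $\Pi/1.1\preceq W^\dagger W\preceq1.1\,\Pi$. Also $W|\psi\rangle$ is a nonzero multiple of the uniform superposition $|\mathrm u\rangle$ on the first $n-\ell_0$ qubits.

Split those qubits into $n_0\le2n/k$ blocks. Take $f$ from Lemma 6 with $\gamma=1/n_0$ and $m=\lceil\sqrt{8n_0/r}\rceil$, and set $R=f(I-\frac1{n_0}\sum_iP_i)$. With $\kappa=8/(5r)$, we have
$$\kappa\,(I-|\mathrm u\rangle\langle\mathrm u|)\preceq R\preceq I-|\mathrm u\rangle\langle\mathrm u|.$$

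Let $G=(I-\Pi)+W^\dagger RW$. It commutes with $\Pi$, annihilates $|\psi\rangle$, and has norm at most $1.1$. If $\chi$ lies in the range of $\Pi$ and is orthogonal to $\psi$, then
$$\langle\chi|G|\chi\rangle\ \ge\ \kappa\min_{t\in\mathbb C}\|W(\chi-t\psi)\|^2\ \ge\ \frac\kappa{1.1}\|\chi\|^2.$$
It follows that $(\kappa/1.1)(1-F)\le\operatorname{Tr}(G\rho)\le1.1(1-F)$. So $\operatorname{Tr}(G\rho)$ is at most $1.1\epsilon/r$ in one case and exceeds $1.45\epsilon/r$ in the other.

The operator $I-\Pi$ has level $\ell_0$. Lemma 8 applies to the multilinearization of $y\mapsto f(1-\frac1{n_0}\sum_iy_i)$, and each $W^\dagger X^uW/1.1$ has level $m+\ell_0$. Lemma 7 with error $0.15\epsilon/r$ gives cost $(r/\epsilon)^2\,2^{O(m+\ell_0)}$, as required. ∎

## D Lower bounds

### D.1 The verifier

Fix a unit vector $\varphi\in\mathbb C^N$. For $\sigma\in\{\pm1\}^N$, indexed by $n$-bit strings, let $|\psi_\sigma\rangle=\sum_x\sigma_x\varphi_x|x\rangle$. If $\varphi$ is Haar random and $\sigma$ is uniform, then $|\psi_\sigma\rangle$ is Haar random. We give $\varphi$ to the verifier for free, so a query at $x$ reveals only $\sigma_x$.

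A *verifier* is a finite rooted tree acting on a finite-dimensional quantum workspace. Its leaves are labelled accept or reject. Its internal nodes are of three kinds.

- A *work node* applies an instrument to the workspace and branches on the outcome. It has one Kraus operator per child, independent of $\sigma$.
- A *query node* applies $O=\sum_x\mathsf P_xU_x(\sigma_x)$. The $\mathsf P_x$ are mutually orthogonal projectors on the workspace that sum to $I$, and $U_x(\pm1)$ are unitaries that commute with $\mathsf P_x$.
- A *measurement node* applies a POVM to a block of at most $k$ unmeasured qubits of one lab copy, and branches on the outcome.

This covers the protocols of Section 2, including queries in superposition. Outcome sets are taken finite for notational convenience.

We work in the space of workspace-valued functions $v(\sigma)$, with $\|v\|^2=\mathbb E_\sigma\|v(\sigma)\|^2$. The *degree* of $v$ is its degree as a multilinear polynomial in $\sigma$. A query raises the degree by at most one.

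Let $M_x$ be multiplication by $\sigma_x$, and let $A_x=\partial/\partial\sigma_x$. Then $M_x=A_x+A_x^\dagger$, operators with different indices commute, and $[A_x,M_x]$ is unitary. Put $A(g)=\sum_xg_xA_x$ for $g\in\mathbb C^N$. If $\deg v\le d$, Parseval's identity and Cauchy–Schwarz give
$$\sum_x\|A_xv\|^2\le d\,\|v\|^2,\qquad\|A(g)v\|\le\sqrt d\,\|g\|\,\|v\|. \tag{2}$$

For two distributions $\mu_0,\mu_1$ on $\{0,1\}^n$, define
$$\rho_{i,\sigma}=\sum_s\mu_i(s)\,Z^s|\psi_\sigma\rangle\langle\psi_\sigma|Z^s,\qquad h(u)=\sum_s(\mu_0(s)-\mu_1(s))(-1)^{s\cdot u}.$$
The $(x,y)$ entry of $\rho_{0,\sigma}-\rho_{1,\sigma}$ is $\sigma_x\sigma_y\varphi_x\bar\varphi_y\,h(x\oplus y)$. Note that $h(0)=0$.

### D.2 One copy

**Lemma 10 (Distant coherences are invisible).** *Let $m$ be an integer with $1\le m<n/3$. Suppose that $|\varphi_x|^2\le B/N$ for all $x$, and that*
$$|h(u)|\le2^{-5m}\quad\text{whenever }|u|\le4km. \tag{3}$$
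*Consider a verifier with one lab copy and at most $q$ queries. Let $\Lambda_i(\sigma)$ be its acceptance operator on the initial workspace when the lab state is $\rho_{i,\sigma}$. Then, for every $v$ and every $d\ge\max(1,\,q+\deg v)$,*
$$\big|\mathbb E_\sigma\langle v(\sigma)|\Lambda_0(\sigma)-\Lambda_1(\sigma)|v(\sigma)\rangle\big|\le50\,B\,d^{3/2}\,2^{-m/2}\,\|v\|^2.$$

*Proof.* Normalize $\|v\|=1$. By refining and appending measurements, assume that all POVM elements have rank one and that every qubit is eventually measured.

For a node $a$, let $v_a$ be the result of applying to $v$ the Kraus operators and queries on the path to $a$. It has degree at most $d$. Let $\ell(a)$ be the number of unmeasured qubits. The accumulated POVM element is
$$E_a=e_a\Big(\bigotimes_j|\alpha_j\rangle\langle\alpha_j|\Big)\otimes I,$$
where $e_a>0$, the $\alpha_j$ are unit vectors on the measured blocks, and $I$ acts on $\ell(a)$ qubits. It suffices to bound $\sum_a|\delta_a|$ over the leaves, where
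$$\delta_a=\mathbb E_\sigma\Big[\operatorname{Tr}\big(E_a(\rho_{0,\sigma}-\rho_{1,\sigma})\big)\,\|v_a(\sigma)\|^2\Big].$$

Give node $a$ the weight $w_a=\operatorname{Tr}(E_a)\|v_a\|^2/N$. The root has weight $1$, and the weight of each internal node is the sum of the weights of its children. For a set $Y$ of strings, define the linear map
$$J_{a,Y}\,v'=\sum_{x\in Y}\varphi_x\,E_a^{1/2}|x\rangle\otimes A_xv'.$$
Our potential is $\|J_{a,Y}v_a\|^2$. By (2),
$$\|J_{a,Y}v_a\|^2\le e_a\sum_x|\varphi_x|^2\|A_xv_a\|^2\le Bd\,2^{-\ell(a)}w_a. \tag{4}$$
If $b$ is a work node or a measurement node, then for fixed $Y$,
$$\sum_{a\text{ child of }b}\|J_{a,Y}v_a\|^2=\|J_{b,Y}v_b\|^2. \tag{5}$$
At a work node this holds because the Kraus operators commute with every $A_x$. At a measurement node it holds because $v_a=v_b$ and $\sum_aE_a=E_b$.

**Step 1: heavy strings are close together.** On each path, call the first node $a$ with $\ell(a)\le3m$ a *cut node*. At a cut node define
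$$H=\{x:\langle x|E_a|x\rangle>2^{-m}e_a\},$$
and use the same set $H$ at all of its descendants. Taking the trace of $E_a$ gives $|H|\le2^{\ell(a)+m}\le2^{4m}$.

Let $x,y\in H$, and write $x_j,y_j$ for their restrictions to the $j$-th measured block. Then $\prod_j|\langle x_j|\alpha_j\rangle\langle y_j|\alpha_j\rangle|>2^{-m}$. Each factor is at most $1$, and is at most $1/2$ if $x_j\ne y_j$. So $x$ and $y$ differ on fewer than $m$ measured blocks, and
$$|x\oplus y|\le km+3m\le4km. \tag{6}$$

Later measurements only shrink the projector $E_a/e_a$. So at every node $b$ at or below the cut,
$$\langle x|E_b|x\rangle\le2^{-m}e_b\quad\text{for all }x\notin H. \tag{7}$$

**Step 2: the potential of the light strings is small at the cut.** Let $b$ be the parent of a cut node. It is a measurement node with $\ell(b)>3m$. All its children $a$ are cut nodes, with a common value $\ell$ of $\ell(a)$, though each has its own set $H$. We claim that
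$$\sum_a\|J_{a,H^c}v_a\|^2\le4Bd\,2^{-m}w_b. \tag{8}$$

If $\ell\ge m$, this follows from (4). If $\ell<m$, then $|H|\le2^{2m}$ for each child. Cauchy–Schwarz and (2) then give
$$\sum_a\|J_{a,H}v_a\|^2\le2^{2m}\sum_x|\varphi_x|^2\sum_a\langle x|E_a|x\rangle\,\|A_xv_b\|^2\le2^{2m}Bd\,2^{-3m}w_b.$$
For the set $Y$ of all strings, (5) and (4) give $\sum_a\|J_{a,Y}v_a\|^2\le Bd\,2^{-3m}w_b$. Since $J_{a,H^c}=J_{a,Y}-J_{a,H}$, we obtain (8).

**Step 3: later queries barely increase it.** Let $b$ be a query node at or below the cut. Write $U_x(\sigma_x)=U_x^++U_x^-M_x$, where $\|U_x^-\|\le1$. Then $[A_x,O]=\mathsf P_xU_x^-[A_x,M_x]$. The vectors $[A_x,O]v_b$ are therefore mutually orthogonal, with norms at most $\|\mathsf P_xv_b\|$. By (7),
$$\big\|J_{b,H^c}Ov_b-(I\otimes O)J_{b,H^c}v_b\big\|^2\le\sum_{x\notin H}|\varphi_x|^2\langle x|E_b|x\rangle\,\|\mathsf P_xv_b\|^2\le B2^{-m}w_b. \tag{9}$$

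For any node $b$ at or below the cut, let $q_b$ be the largest number of queries on a path starting at $b$. Induction from the leaves gives
$$\Big(\sum_{\text{leaves }a\text{ below }b}\|J_{a,H^c}v_a\|^2\Big)^{1/2}\le\|J_{b,H^c}v_b\|+q_b\sqrt{B2^{-m}w_b}.$$
At a query node the inductive step is (9). At other nodes it follows from (5), additivity of the weights, and Minkowski's inequality.

The weights of the cut nodes sum to $1$, as do the weights of their parents. So (8) and Minkowski's inequality yield
$$\Big(\sum_{\text{leaves }a}\|J_{a,H^c}v_a\|^2\Big)^{1/2}\le(2\sqrt d+q)\sqrt{B2^{-m}}\le3d\sqrt{B2^{-m}}=:\Gamma. \tag{10}$$

With the vectors $v_a$ held fixed, this argument uses only the moduli of the $\varphi_x$. It also remains valid, with the same sets $H$, if every $E_a$ is replaced by its complex conjugate.

**Step 4: summing over the leaves.** At a leaf $a$ we have $E_a=e_a|\alpha\rangle\langle\alpha|$. Put $g_x=\sqrt{e_a}\,\langle\alpha|x\rangle\varphi_x$. Then
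$$\delta_a=\sum_{x,y}g_x\bar g_y\,h(x\oplus y)\,\langle v_a,M_xM_yv_a\rangle,\qquad\|g\|^2\|v_a\|^2\le Bw_a.$$
By (3) and (6), the pairs in $H\times H$ contribute at most $2^{-5m}|H|\,\|g\|^2\|v_a\|^2\le B2^{-m}w_a$.

For the remaining pairs, let $N_{xy}=A_y^\dagger A_x+A_x^\dagger A_y+A_xA_y+A_x^\dagger A_y^\dagger$. This equals $M_xM_y$ when $x\ne y$. Because $h(0)=0$, we may use $N_{xy}$ in place of $M_xM_y$ for all these pairs. The form $\beta(f,f')=\sum_{x,y}f_x\bar f'_y\langle v_a,N_{xy}v_a\rangle$ is Hermitian, and it expands as
$$\langle A(f')v_a,A(f)v_a\rangle+\langle A(\bar f)v_a,A(\bar f')v_a\rangle+\langle v_a,A(\bar f')A(f)v_a\rangle+\langle A(f')A(\bar f)v_a,v_a\rangle.$$
By (2),
$$|\beta(f,f')|=|\beta(f',f)|\le2\sqrt d\,\|f'\|\,\|v_a\|\,\big(\|A(f)v_a\|+\|A(\bar f)v_a\|\big). \tag{11}$$

Expand $h$ as a sum over $s$. For fixed $s$, let $g^s_x=(-1)^{s\cdot x}g_x$, and let $f$ be the restriction of $g^s$ to $H^c$. The pairs outside $H\times H$ contribute $\mu_0(s)-\mu_1(s)$ times $\beta(f,g^s)+\beta(g^s-f,f)$. By (11), the latter quantity has modulus at most
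$$4\sqrt{dBw_a}\,\big(\|A(f)v_a\|+\|A(\bar f)v_a\|\big).$$

Now $\|A(f)v_a\|$ equals $\|J_{a,H^c}v_a\|$ with $\varphi_x$ replaced by $(-1)^{s\cdot x}\varphi_x$. Also $\|A(\bar f)v_a\|$ is the same expression with $\varphi$ and $E_a$ conjugated. So (10) applies to both. By Cauchy–Schwarz, the sum over the leaves is at most $8\sqrt{dB}\,\Gamma=24Bd^{3/2}2^{-m/2}$.

Since $\sum_s|\mu_0(s)-\mu_1(s)|\le2$, we conclude that $\sum_a|\delta_a|\le B2^{-m}+48Bd^{3/2}2^{-m/2}$. ∎

### D.3 Many copies, advice, and almost all targets

Set $p_0=2^{-11}/k$. For a probability measure $\nu$ on $[0,p_0]$, let $\mathcal D_\nu(\psi)$ be the state obtained from $|\psi\rangle$ by drawing $p\sim\nu$ and applying $Z$ to each qubit independently with probability $p$.

**Proposition 11.** *Let $Q\ge n$ be an integer with $m=\lceil12\log Q\rceil<n/3$. Suppose that $\nu_0$ and $\nu_1$ have equal moments of all orders below $m$. Fix a verifier with $T+q+S\le Q$. For almost all $|\psi\rangle$ and for every advice state, its acceptance probabilities on $\mathcal D_{\nu_0}(\psi)$ and $\mathcal D_{\nu_1}(\psi)$ differ by at most $1040/Q$.*

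*Proof.* Here $h(u)=\int(1-2p)^{|u|}\,d(\nu_0-\nu_1)$. The terms of degree below $m$ in $p$ cancel. For $|u|\le4km$, Taylor's theorem gives
$$|h(u)|\le2\binom{|u|}m(2p_0)^m\le2\,(8ekp_0)^m\le2^{-5m}.$$
So (3) holds. By Lemma 9, we may fix $\varphi$ with $B=2n\le2Q$.

Let $\Delta(\sigma)$ be the difference of the two acceptance operators on the $2^S$-dimensional advice space, with the rest of the workspace initialized to a fixed state. A verifier can prepare its own copy of $\rho_{i,\sigma}$ with one query: it prepares $\varphi$, applies the signs, and dephases. This has two consequences.

First, the entire experiment can be simulated with at most $Q$ queries. So the entries of $\Delta$ are polynomials in $\sigma$ of degree at most $2Q$.

Second, we can change the copies from $\rho_{0,\sigma}$ to $\rho_{1,\sigma}$ one at a time, letting the verifier prepare all the others. Each of the $T$ steps is covered by Lemma 10. For every advice-valued function $v$ of degree at most $2Q^2$, we take $d=3Q^2$ and obtain
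$$|\langle v,\Delta v\rangle|\le Q\cdot50\cdot2Q\cdot(3Q^2)^{3/2}\,Q^{-6}\,\|v\|^2\le\eta\|v\|^2,\qquad\eta:=520/Q.$$

Multiplication by $\Delta$ is Hermitian, so its compression to functions of degree at most $2Q^2$ has norm at most $\eta$. For a constant unit vector $v$, the functions $v,\Delta v,\dots,\Delta^Qv$ all lie in that subspace. Hence $\|\Delta^Qv\|\le\eta^Q$. Summing over a basis of the advice space gives
$$\mathbb E_\sigma\operatorname{Tr}\big[\Delta(\sigma)^{2Q}\big]\le2^S\eta^{2Q}.$$
By Markov's inequality, $\Pr_\sigma[\|\Delta(\sigma)\|>2\eta]\le2^{S-2Q}\le2^{-n}$. ∎

### D.4 The hard lab states

Let $\operatorname{err}(\nu)=1-\int(1-p)^n\,d\nu$ be the probability that at least one $Z$ is applied. By item 4 of Lemma 9, for almost all targets the fidelity $F$ of $\mathcal D_\nu(\psi)$ satisfies
$$(1-2^{-n/2})\operatorname{err}(\nu)\le1-F\le\operatorname{err}(\nu). \tag{12}$$
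In both proofs below, we may take $Q$ to be an integer, and we set $m=\lceil12\log Q\rceil$.

*Proof of Theorem 1(b).* For small enough $c$ we have $n\ge2^{14}krm^2$. In particular, $m<n/3$ and $p_*:=4/n\le p_0$.

Consider the polynomials of degree below $m$, with the supremum norm on $[0,p_0]$. By (P1), the functional $f\mapsto f(p_*)-f(0)$ has norm at most $2m^2p_*/p_0\le1/r$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda=\lambda_+-\lambda_-$ on $[0,p_0]$ of total variation at most $1/r$. Taking $f=1$ shows that $\lambda_+$ and $\lambda_-$ have the same mass $t\le1/(2r)$.

With $\theta=1.2\epsilon$, and with $\delta_p$ the point mass at $p$, define
$$\nu_0=\theta\lambda_++(1-\theta t)\,\delta_0,\qquad\nu_1=\theta(\delta_{p_*}+\lambda_-)+(1-\theta-\theta t)\,\delta_0.$$
These are probability measures, since $\theta(1+t)\le3/4$. Their difference $\theta(\delta_{p_*}-\delta_0-\lambda)$ annihilates all polynomials of degree below $m$. Moreover,
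$$\operatorname{err}(\nu_0)\le\theta t\le\epsilon/r,\qquad\operatorname{err}(\nu_1)\ge\theta(1-e^{-4})>1.1\epsilon.$$
By (12), a protocol that $(\epsilon,r)$-certifies $|\psi\rangle$ must have acceptance probabilities on $\mathcal D_{\nu_0}(\psi)$ and $\mathcal D_{\nu_1}(\psi)$ that differ by at least $1/3$. Proposition 11 rules this out for almost all $|\psi\rangle$. ∎

*Proof of Theorem 2(b).* Put $\gamma=\ln(1/\epsilon)/(np_0)$. For small enough $c$ we have
$$\gamma\le\tfrac14,\qquad36m^2\le np_0\ln(1/\epsilon),\qquad m<n/3,\qquad\epsilon\ge2^{-n/2}.$$

We claim that no polynomial $f$ of degree below $m$ is within $2\epsilon$ of $(1-p)^n$ on $[0,p_0]$. Such an $f$ would satisfy $f(0)\ge1-2\epsilon$, and $|f|\le3\epsilon$ on $[\gamma p_0,p_0]$. Then (P2) would give
$$1-2\epsilon\le3\epsilon\,\mathsf T_m\Big(\frac{1+\gamma}{1-\gamma}\Big)\le3\epsilon\,e^{3m\sqrt\gamma}\le3\sqrt\epsilon,$$
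which is false for $\epsilon\le1/20$.

By Hahn–Banach duality, there is a signed measure $\lambda$ on $[0,p_0]$ of total variation $1$ that annihilates all polynomials of degree below $m$ and has $\int(1-p)^n\,d\lambda>2\epsilon$. Then $\nu_0=2\lambda_+$ and $\nu_1=2\lambda_-$ are probability measures with equal moments below order $m$, and $\operatorname{err}(\nu_1)-\operatorname{err}(\nu_0)>4\epsilon$.

Let $F_*=1-\operatorname{err}(\nu_0)$, which does not depend on the target. By (12), the fidelity of $\mathcal D_{\nu_0}(\psi)$ is at least $F_*$, and that of $\mathcal D_{\nu_1}(\psi)$ is at most $F_*-3\epsilon$. Comparing an $\epsilon$-estimate with $F_*-3\epsilon/2$ would give acceptance probabilities that differ by at least $1/3$. Proposition 11 rules this out for almost all $|\psi\rangle$. ∎

The same proofs apply with $\varphi=|+\rangle^{\otimes n}$. Both lower bounds therefore hold for all but a $2^{-n}$ fraction of binary phase states. These have relaxation time $\tau=n$ [HPS24], so the certification exponent in Theorem 3 and the exponent in Theorem 4 at $\mathcal Z=1$ are optimal up to constants.
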